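# A SHORT PROOF THAT MAX-MIN SLICED GROMOV-WASSERSTEIN DETECTS ISOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The max-min sliced Gromov-Wasserstein (MSGW) distance of Pan et al. (2026) compares two discrete measures through their projections onto lines. Their main theorem says that it vanishes exactly when the Gromov-Wasserstein (GW) distance does. We give a short proof. The hard implication follows from two facts: the norm of a vector is its largest projection, and a product of nonzero polynomials is nonzero. The argument covers arbitrary weights, numbers of atoms and dimensions, including degenerate supports. The converse implication holds in equal dimensions but can fail in unequal ones, and we determine exactly when. We also derive the metric properties and show that the theorem does not extend to Gaussian measures.

## 1 INTRODUCTION

Weighted point clouds often have to be compared without a common coordinate system. The GW distance (Mémoli, 2011) does this by matching the pairwise distances within one cloud to those within the other. The resulting optimization problem is expensive, which has led to sliced variants that use only one-dimensional projections (Vayer et al., 2019). For any such variant, one needs to know whether it still distinguishes clouds of different shapes.

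Pan et al. (2026) introduced MSGW and addressed this question in their Theorem 3.2, on which their metric theorem rests. The difficulty is that $MSGW=0$ pairs each projection of one cloud with some projection of the other, while the partner direction and the matching of points may change from one projection to the next. Their proof assembles these choices into a linear map and then shows that the map is orthogonal. We take a maximum over all the choices, so that none has to be tracked. Table 1 compares the two arguments.

| | Pan et al. (2026), Appendix C.1.2 | This paper, Appendix B.1.2 |
|---|---|---|
| Weights and sizes treated | uniform, $n=m$ | arbitrary |
| Supports treated | both span the same $\mathbb R^p$ | arbitrary, any $p,q$ |
| Steps after pairing the projections and discarding degenerate directions | monotonicity of 1D matchings; a permutation shared by a basis of directions; independence of the partner directions; construction of a linear map; orthogonality by a positive-measure argument | exchange two suprema; find a zero factor in a product of polynomials |

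Table 1: Two proofs of $MSGW=0\Rightarrow GW=0$.

**Related work** The closest work is Pan et al. (2026), which contains the only earlier proof known to us. We keep their view of MSGW as a Hausdorff distance between sets of projections. Like them, we center the measures, discard directions that merge atoms, and use that there are finitely many matchings. Our proofs of the easy implication and the triangle inequality follow theirs, with corrections. Shahbazi et al. (2026) use MSGW as a baseline, and Gong et al. (2026) analyze a different sliced distance based on inner products.

Recovering point masses from projections is also a problem in tomography. Tanguy et al. (2023) treat known directions. For unknown directions, Panaretos (2009, Theorem 4.1) recovers the Gram matrix of labeled points by averaging over uniformly random projections. In our setting the points are unlabeled, and only the set of projections is given, without a distribution on it.

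The tools we use have precedents. An inner product maximized over relabelings is a *max filter* in the sense of Cahill et al. (2022). Their Lemma 14 observes that equality of two such maxima forces one of finitely many linear equations, and our last step is a quadratic version of that observation. Multiplying polynomials over relabelings is a standard device for unlabeled point configurations; see Boutin & Kemper (2004). Our contribution is to apply these ideas to the set of projections. No result from these papers is needed below.

**Contributions**

- We give a short, self-contained proof that $MSGW=0$ implies $GW=0$ for all finitely supported measures (Theorem 3.2).
- We prove the converse for every pair for which it is true, and deduce the metric properties (Theorems 3.2 and 3.3). Appending a zero coordinate removes all exceptions (Corollary 3.4).
- We show by examples that our two corrections to the original statements are necessary, and that finite support cannot simply be dropped (Section 4).

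**Notations** We work in the discrete setting of Pan et al. (2026, Section 2), and write $\mathbb P(\mathbb R^p)$ for the finitely supported probability measures on $\mathbb R^p$. The norm $\|\cdot\|$ is Euclidean, $\mathbb S^{p-1}$ is the unit sphere, and $e_i$ are the standard basis vectors. For $v\in\mathbb R^p$, let $\mu_v$ be the push-forward of $\mu$ under $\langle v,\cdot\rangle$. The set of *slices* of $\mu$ is
$$\mathcal S(\mu)=\{\mu_\theta:\theta\in\mathbb S^{p-1}\}.$$
A measure is *centered* if its mean is zero. It is *flat* if its support lies in an affine hyperplane of its ambient space, or equivalently if one of its slices is a point mass.

## 2 BACKGROUND AND PREVIOUS WORKS

This section fixes the conventions for GW and lists the standard facts that we use.

**Gromov-Wasserstein distance** Let $\mu=\sum_{i=1}^n a_i\delta_{x_i}\in\mathbb P(\mathbb R^p)$ and $\nu=\sum_{j=1}^m b_j\delta_{y_j}\in\mathbb P(\mathbb R^q)$, each written with distinct atoms and positive weights. Let $\mathcal T(a,b)$ be the compact set of nonnegative matrices with row sums $a$ and column sums $b$. In the normalization of Pan et al. (2026),
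$$GW(\mu,\nu)=\min_{T\in\mathcal T(a,b)}\sum_{i,i',j,j'}\big(\|x_i-x_{i'}\|^2-\|y_j-y_{j'}\|^2\big)^2\,T_{ij}T_{i'j'}.\tag{1}$$

**Definition 2.1** (Isomorphism). *An isomorphism between $\mu$ and $\nu$ is a bijection between their supports that preserves weights and distances.*

**Standard properties** The following facts are well known (cf. Mémoli, 2011). Appendix A recalls their proofs.

- **(G1)** $GW(\mu,\nu)=0$ if and only if $\mu$ and $\nu$ are isomorphic.
- **(G2)** An isomorphism between centered measures extends to a linear isometry between the spans of their supports. On the real line, it is therefore $t\mapsto t$ or $t\mapsto -t$.
- **(G3)** $GW^{1/2}$ satisfies the triangle inequality.

By (G2), two measures on the same $\mathbb R^p$ are isomorphic exactly when they differ by a translation and an orthogonal map.

## 3 THE ZERO SET OF THE MAX-MIN SLICED GROMOV-WASSERSTEIN DISTANCE

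We recall the distance, state the results, and explain the main step. The full proofs are in Appendix B.

**Definition 3.1** (MSGW; Pan et al., 2026). *For $\mu\in\mathbb P(\mathbb R^p)$ and $\nu\in\mathbb P(\mathbb R^q)$, with $\theta$ ranging over $\mathbb S^{p-1}$ and $\phi$ over $\mathbb S^{q-1}$,*
$$MSGW(\mu,\nu)=\max\Big\{\sup_\theta\inf_\phi GW(\mu_\theta,\nu_\phi),\ \sup_\phi\inf_\theta GW(\mu_\theta,\nu_\phi)\Big\}.\tag{2}$$

**Theorem 3.2** (Zeros of MSGW and GW). *Let $\mu\in\mathbb P(\mathbb R^p)$ and $\nu\in\mathbb P(\mathbb R^q)$, with $p,q$ arbitrary.*

1. *If $GW(\mu,\nu)=0$, then $MSGW(\mu,\nu)=0$ if and only if both measures are flat or neither is.*
2. *If $MSGW(\mu,\nu)=0$, then $GW(\mu,\nu)=0$.*

*In particular, when $p=q$,*
$$MSGW(\mu,\nu)=0\iff GW(\mu,\nu)=0.\tag{3}$$

Pan et al. state (3) for all $p,q$. Theorem 3.2 proves it for every pair except those where $p\ne q$, the measures are isomorphic, and the one in the smaller space is not flat. For each such pair, it shows that (3) is false.

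**Theorem 3.3** (Metric properties). *Let $D=MSGW^{1/2}$, and let $\mu\in\mathbb P(\mathbb R^p)$, $\nu\in\mathbb P(\mathbb R^q)$, $\gamma\in\mathbb P(\mathbb R^r)$.*

1. *(Positivity) $D(\mu,\nu)\ge0$. Equality holds exactly when $\mu,\nu$ are isomorphic and both or neither are flat. For $p=q$, the condition on flatness is redundant.*
2. *(Symmetry) $D(\mu,\nu)=D(\nu,\mu)$.*
3. *(Triangle inequality) $D(\mu,\nu)\le D(\mu,\gamma)+D(\gamma,\nu)$.*

The square root is absent from the original statement. It is needed because (1) is a squared distance (see Section 4).

**Corollary 3.4** (All dimensions at once). *Let $\mu^+$ be the image of $\mu$ under $x\mapsto(x,0)$. For all $p,q$, we have $MSGW(\mu^+,\nu^+)=0$ if and only if $GW(\mu,\nu)=0$. Moreover, $D(\mu^+,\nu^+)$ defines a metric on isomorphism classes of finitely supported measures on Euclidean spaces.*

The main step is easiest to see in the case treated by Pan et al., where both measures are centered and uniform on $n$ points. If $MSGW=0$, they have the same slices (Lemma B.1). As the directions and the permutation $\sigma$ vary, the vectors $(\langle\theta,x_{\sigma(i)}\rangle)_i$ and $(\langle\phi,y_{\sigma(i)}\rangle)_i$ thus sweep out the same subset of $\mathbb R^n$. Maximizing $\langle u,\cdot\rangle$ over this subset gives
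$$\max_\sigma\Big\|\sum_i u_ix_{\sigma(i)}\Big\|=\max_\sigma\Big\|\sum_i u_iy_{\sigma(i)}\Big\|\qquad\text{for all }u\in\mathbb R^n.$$
Hence every $u$ is a zero of one of the finitely many polynomials $\|\sum_i u_ix_{\sigma(i)}\|^2-\|\sum_i u_iy_{\tau(i)}\|^2$. One of them must vanish identically, and taking $u=e_i-e_j$ shows that the corresponding matching preserves distances.

## 4 EXAMPLES

Three examples mark the limits of the theorems.

**Unequal dimensions** Let $\mu=\frac12(\delta_0+\delta_1)$ on $\mathbb R$ and $\nu=\frac12(\delta_0+\delta_{e_1})$ on $\mathbb R^2$. Then $GW(\mu,\nu)=0$. However, $\nu_{e_2}=\delta_0$, and $GW(\mu_\theta,\delta_0)=\frac12$ for both $\theta=\pm1$. Thus $MSGW(\mu,\nu)\ge\frac12$.

**The square root** On the real line, $MSGW=GW$. Put $\alpha=\delta_0$, $\beta=\frac12(\delta_0+\delta_1)$ and $\gamma=\frac12(\delta_0+\delta_2)$. Then $GW(\alpha,\gamma)=8$ and $GW(\alpha,\beta)=\frac12$, while the increasing matching gives $GW(\beta,\gamma)\le\frac92$. Since $8>5$, MSGW itself violates the triangle inequality.

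**Gaussian measures** Extend (1) and (2) to measures with finite fourth moments by replacing sums with integrals. On $\mathbb R^3$, take
$$\mu=\mathcal N(0,\operatorname{diag}(1,1,2)),\qquad \nu=\mathcal N(0,\operatorname{diag}(1,2,2)).$$
Both sets of slices equal $\{\mathcal N(0,s):1\le s\le2\}$, so $MSGW(\mu,\nu)=0$. The mean squared distance between two independent samples is $8$ for $\mu$ and $10$ for $\nu$. Jensen's inequality therefore gives $GW(\mu,\nu)\ge(8-10)^2=4$.

## 5 CONCLUSION AND FUTURE WORK

The slices of a finitely supported measure determine a maximum of finitely many quadratic forms, and this maximum determines the pairwise distances up to relabeling. This proves that MSGW separates non-isomorphic measures. The argument is qualitative and uses a dense set of directions. It would be useful to have explicit lower bounds for MSGW in terms of GW, and versions for the finite direction sets used in practice.

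# Supplementary material

Appendix A verifies the standard facts from Section 2. Appendix B proves the results of Section 3.

## A STANDARD FACTS ON GROMOV-WASSERSTEIN

**(G1)** An isomorphism gives a coupling of zero cost. Conversely, if $T$ has zero cost, then $\|x_i-x_{i'}\|=\|y_j-y_{j'}\|$ whenever $T_{ij},T_{i'j'}>0$. For such entries, $i=i'$ if and only if $j=j'$. The support of $T$ is therefore the graph of a distance-preserving bijection, which preserves weights by the marginal constraints.

**(G2)** Number the atoms so that the isomorphism is $x_i\mapsto y_i$. Since $\mu$ is centered,
$$2\langle x_i,x_j\rangle=\sum_{k,l}a_ka_l\big(\|x_i-x_l\|^2+\|x_k-x_j\|^2-\|x_i-x_j\|^2-\|x_k-x_l\|^2\big),$$
and likewise for $\nu$. Hence $\langle x_i,x_j\rangle=\langle y_i,y_j\rangle$, so $\sum_i c_ix_i\mapsto\sum_i c_iy_i$ is a well-defined linear isometry.

**(G3)** Let $\gamma=\sum_k c_k\delta_{z_k}$, and let $T,T'$ be optimal for $(\mu,\gamma)$ and $(\gamma,\nu)$. The probability array $\pi_{ikj}=T_{ik}T'_{kj}/c_k$ has $(i,k)$-marginal $T$, $(k,j)$-marginal $T'$, and $(i,j)$-marginal in $\mathcal T(a,b)$. Apply the triangle inequality in $L^2(\pi\otimes\pi)$ to the sum of $\|x_i-x_{i'}\|^2-\|z_k-z_{k'}\|^2$ and $\|z_k-z_{k'}\|^2-\|y_j-y_{j'}\|^2$.

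## B PROOFS

### B.1 PROOF OF THEOREM 3.2

Translations do not affect GW, MSGW or flatness, so we assume that $\mu$ and $\nu$ are centered.

**Lemma B.1.** *For centered measures, $MSGW(\mu,\nu)=0$ if and only if $\mathcal S(\mu)=\mathcal S(\nu)$.*

*Proof.* Equal sets of slices clearly give $MSGW=0$. Conversely, suppose that $MSGW=0$ and fix $\theta$. The couplings of $\mu_\theta$ and $\nu_\phi$ are exactly the images of the matrices in $\mathcal T(a,b)$: to lift a coupling, split the mass at merged atoms in proportion to their weights. Thus
$$0=\inf_\phi GW(\mu_\theta,\nu_\phi)=\inf_{\phi,\,T}\sum_{i,i',j,j'}\big(\langle\theta,x_i-x_{i'}\rangle^2-\langle\phi,y_j-y_{j'}\rangle^2\big)^2T_{ij}T_{i'j'}.$$
The infimum is attained because $\mathbb S^{q-1}\times\mathcal T(a,b)$ is compact. For a minimizing $\phi$, (G1) and (G2) give $\mu_\theta=\nu_\phi$ or $\mu_\theta=\nu_{-\phi}$. So $\mathcal S(\mu)\subseteq\mathcal S(\nu)$, and the reverse inclusion follows by symmetry. $\square$

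#### B.1.1 PROOF OF PART 1: FROM $GW=0$ TO $MSGW=0$

Let $V,W$ be the spans of the supports. By (G1) and (G2), a linear isometry $U$ from $V$ onto $W$ carries $\mu$ to $\nu$. Hence $\mu_v=\nu_{Uv}$ for all $v\in V$.

We have $\mu_\theta=\mu_v$, where $v$ is the orthogonal projection of $\theta$ onto $V$. As $\theta$ ranges over $\mathbb S^{p-1}$, the vector $v$ ranges over the closed unit ball of $V$ if $\mu$ is flat, and over the unit sphere of $V$ otherwise. The same holds for $\nu$ and $W$. Since $U$ maps ball onto ball and sphere onto sphere, $\mathcal S(\mu)=\mathcal S(\nu)$ when both measures are flat or neither is.

If exactly one measure is flat, then exactly one of the two sets of slices contains $\delta_0$. Lemma B.1 now gives part 1. When $p=q$ this last case cannot occur, because $\dim V=\dim W$. $\square$

#### B.1.2 PROOF OF PART 2: FROM $MSGW=0$ TO $GW=0$

By Lemma B.1, $\mathcal S(\mu)=\mathcal S(\nu)$. By symmetry, assume $n\ge m$, and keep the weights $a_1,\dots,a_n$ of $\mu$ fixed. A *labeling* of a measure $\rho$, on any Euclidean space, is a tuple $z=(z_1,\dots,z_n)$ of distinct points with $\rho=\sum_i a_i\delta_{z_i}$. The set $\mathcal L(\rho)$ of labelings is finite and possibly empty, and $\mathcal L(\mu)\neq\emptyset$. A maximum over the empty set is taken to be $-\infty$.

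Let $\rho$ be $\mu$ or $\nu$. Since $\rho$ has at most $n$ atoms, a slice $\rho_\theta$ can have a labeling only if $\langle\theta,\cdot\rangle$ is injective on the support of $\rho$. For these $\theta$, the labelings of $\rho_\theta$ are exactly the tuples $(\langle\theta,z_i\rangle)_i$ with $z\in\mathcal L(\rho)$. These $\theta$ are also dense in the sphere, since they need only avoid finitely many hyperplanes. Therefore, for every $u\in\mathbb R^n$,
$$\sup_{\lambda\in\mathcal S(\rho)}\ \max_{t\in\mathcal L(\lambda)}\ \sum_i u_it_i\;=\;\max_{z\in\mathcal L(\rho)}\ \sup_{\|\theta\|=1}\Big\langle\theta,\sum_i u_iz_i\Big\rangle\;=\;\max_{z\in\mathcal L(\rho)}\Big\|\sum_i u_iz_i\Big\|.\tag{4}$$

The left side is the same for $\mu$ and $\nu$, and hence so is the right side. In particular $\mathcal L(\nu)\ne\emptyset$. For each $u$, a pair of maximizers gives a vanishing factor in the product
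$$\prod_{z\in\mathcal L(\mu)}\ \prod_{w\in\mathcal L(\nu)}\Big(\Big\|\sum_i u_iz_i\Big\|^2-\Big\|\sum_i u_iw_i\Big\|^2\Big).\tag{5}$$
So (5) is the zero polynomial in $u$. Since $\mathbb R[u_1,\dots,u_n]$ has no zero divisors, the factor of some fixed pair $(z,w)$ vanishes for all $u$. Taking $u=e_i-e_j$ gives
$$\|z_i-z_j\|=\|w_i-w_j\|\qquad\text{for all }i,j.$$
Both $z_i$ and $w_i$ have weight $a_i$. Thus $z_i\mapsto w_i$ is an isomorphism, and $GW(\mu,\nu)=0$. $\square$

### B.2 PROOF OF THEOREM 3.3

**Property 1.** Nonnegativity is clear from (1). The equality case is Theorem 3.2 combined with (G1).

**Property 2.** Both (1) and (2) are symmetric in $\mu$ and $\nu$.

**Property 3.** This is the usual argument for Hausdorff distances. Write $d=GW^{1/2}$, so that $D$ is given by (2) with $d$ in place of $GW$. By (G3), for all $\theta\in\mathbb S^{p-1}$ and $\psi\in\mathbb S^{r-1}$,
$$\inf_\phi d(\mu_\theta,\nu_\phi)\le d(\mu_\theta,\gamma_\psi)+\inf_\phi d(\gamma_\psi,\nu_\phi)\le d(\mu_\theta,\gamma_\psi)+D(\gamma,\nu).$$
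Taking the infimum over $\psi$ and then the supremum over $\theta$ bounds the first term of $D(\mu,\nu)$ by $D(\mu,\gamma)+D(\gamma,\nu)$. Exchanging $\mu$ and $\nu$ bounds the second term. $\square$

### B.3 PROOF OF COROLLARY 3.4

The measures $\mu^+$ and $\nu^+$ are both flat, and they are isomorphic to $\mu$ and $\nu$ respectively. Apply Theorems 3.2 and 3.3 to them. $\square$
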